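\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{$K$-means clustering of random dot product graphs without margin or uniqueness conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a random dot product graph has no blocks, the natural target of spectral clustering is the $K$-means partition of its latent positions. We ask how well the graph determines this partition. Let $\Delta$ be the order of the average degree. For arbitrary well-conditioned positions, we show that $K$-means applied to the adjacency spectral embedding has regret $O_P(1/\Delta)$. This is the square of the embedding error, and it is minimax optimal. For positions sampled from an arbitrary density, whose optimal centers need not be unique, the method recovers the partition itself for every density if and only if $\Delta\gg\sqrt n$. Some method does so if and only if $\Delta\gg\sqrt n/\log n$.
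\end{abstract}

\section{Introduction}

Large networks are often summarized by sorting their vertices into a few groups, whether or not groups played a part in generating them. A standard method embeds the vertices using leading eigenvectors of the adjacency matrix and then applies $K$-means \cite{STFP}. For stochastic blockmodels this method is well understood. It clusters perfectly under suitable separation \cite{LSTAP}, and sharp thresholds and error exponents are known for close variants \cite{AFWZ,Zhang}. Well-separated mixtures of latent positions are treated in \cite{Patel}.

A general random dot product graph \cite{YS} has no true labels. The natural target is then the \emph{oracle clustering}, which $K$-means would return if the latent positions were observed. Lyzinski, Sussman, Tang, Athreya and Priebe \cite[Section 5]{LSTAP} proved that the embedded and the latent positions have the same limiting centers, under Pollard's assumption \cite{Pollard} that the population objective has a unique minimizer. That assumption fails in many symmetric models. With several minimizers, the oracle chooses among them according to sampling fluctuations of order $n^{-1/2}$. Can the graph reproduce its choice?

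Existing perturbation bounds do not settle this. If the average degree has order $\Delta$, a typical position is estimated with error of order $\Delta^{-1/2}$. Inserting Frobenius or two-to-infinity bounds \cite{LSTAP,LR,CTP} into the objective therefore gives a regret bound of order $\Delta^{-1/2}$ at best. Even for dense graphs this is not $o(n^{-1/2})$. Faster rates and stability bounds for $K$-means are known under margin or Hessian conditions \cite{Levrard,LGP}, also with noisy observations \cite{Loustau}, but these conditions restrict the distribution.

Our starting point is that an optimal $K$-means partition of \emph{any} point set satisfies a linear margin bound (Lemma~\ref{lem:margin}). We use it to obtain three results.
\begin{itemize}
\item Clustering the embedding has regret $O_P(1/\Delta)$, with no assumption of separation, smoothness or uniqueness. No procedure has a better worst-case rate (Theorem~\ref{t:regret}).
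\item Clustering the embedding reproduces the oracle clustering for every admissible latent distribution exactly when $\Delta\gg\sqrt n$ (Theorem~\ref{t:mse}). Every distribution with a density is admissible.
\item For the best possible procedure the threshold is $\sqrt n/\log n$ (Theorem~\ref{t:any}). The spectral method thus loses precisely one logarithm.
\end{itemize}
We know of no earlier work that identifies this rate or either threshold.

Several ingredients have precedents. The proof of Lemma~\ref{lem:margin} is a many-point version of Hartigan's exchange step \cite{TV}, similar in spirit to the Coulomb gap argument \cite{ES}. Rakhlin and Caponnetto \cite{RC} showed that $o(n^{-1/2})$-minimizers of the empirical objective are close to one another for bounded densities; see also \cite{BPS} on the role of ties. Lemma~\ref{lem:stable} is a version of their result, which we prove by the antichain argument of Erd\H{o}s \cite{Erdos}. The linearization of the embedding comes from \cite{Athreya,TP}. Logarithmic gains over plug-in estimators are familiar for nonsmooth functionals \cite{LNS,CL}, and oscillating alternatives are standard in deconvolution \cite{CH}.

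\section{Setting and main theorems}

We first describe the model and the embedding, and then the two criteria by which we compare a clustering with the oracle. The integers $d\ge1$ and $K\ge2$ are fixed throughout.

\subsection{Random dot product graphs and the adjacency spectral embedding}

We write $|\cdot|$ for the Euclidean norm and $\B$ for the closed unit ball of $\R^d$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

\begin{definition}[Random dot product graph]
Let $X\in\R^{n\times d}$ have rows $X_i\in\B$ with $X_i\cdot X_j\ge0$. Let $\rho=\rho_n\in(0,1]$ and $P=\rho XX^\top$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables.
\end{definition}

Put $\Delta=n\rho$ and $\Sigma_n=X^\top X/n$. \emph{We always assume $\Delta\ge\log n$.} If $\lambda_{\min}(\Sigma_n)$ is bounded below, the expected average degree has order $\Delta$.

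\begin{definition}[Adjacency spectral embedding]
Let the diagonal matrix $\hat S$ contain the $d$ largest eigenvalues of $A$, and let $\hat V$ contain corresponding orthonormal eigenvectors. The embedding is $\hat X=\hat V\hat S^{1/2}$, with any negative eigenvalue replaced by zero.
\end{definition}

\subsection{Clustering}

A \emph{clustering} is a map $\tau:[n]\to[K]$. Let $\Pi_\tau$ be the orthogonal projection onto vectors constant on its clusters, and put
\[
L(\tau,Y)=n^{-1}\|(I-\Pi_\tau)Y\|_F^2,\qquad Y\in\R^{n\times d}.
\]

\begin{definition}[Mean square error (MSE) clustering]
An MSE clustering of $Y$ is a minimizer of $L(\cdot,Y)$ that has no empty cluster. We write $\hat\tau$ for an MSE clustering of $\hat X$, and $\tau^*$ for an MSE clustering of $X$, the \emph{oracle}. Ties may be broken arbitrarily.
\end{definition}

We compare a clustering with the oracle through
\[
\Reg(\tau)=L(\tau,X)-L(\tau^*,X),\qquad
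\err(\tau,\tau^*)=\min_{\pi\in S_K}\frac{\#\{i:\tau(i)\ne\pi(\tau^*(i))\}}n .
\]

A \emph{codebook} is a tuple $C=(c_1,\dots,c_K)\in\B^K$. Let $|C-C'|=\max_k|c_k-c_k'|$, and let $\dist(C,C')$ be its minimum over relabelings. Set
\[
f_C(x)=\min_k|x-c_k|^2,\qquad \Phi(C,F)=\int f_C\,dF .
\]
If $F_n$ is the empirical distribution of the $X_i$, then $\Phi_n^*:=\min_C\Phi(C,F_n)$ equals $L(\tau^*,X)$.

\begin{definition}[Admissible distribution]
A distribution $F$ on $\B$, with nonnegative inner products on its support, is \emph{admissible} if
\begin{itemize}
\item[(A0)] its second moment matrix is nonsingular and its support has at least $K$ points;
\item[(A1)] any two minimizers $C,C'$ of $\Phi(\cdot,F)$ with $f_C=f_{C'}$ $F$-almost surely coincide up to relabeling.
\end{itemize}
\end{definition}

\begin{remark}
Under (A0), a minimizer has $K$ distinct centers, each the mean of a Voronoi cell of positive mass, and the cell boundaries have mass zero \cite[Theorems 4.1 and 4.2]{GL}. It follows that (A1) holds whenever $F$ has a density on the affine hull of its support. Indeed, if $f_C=f_{C'}$ almost surely, then each $c\in C$ has some $c'\in C'$ with $F\{|x-c|=|x-c'|\}>0$, and this forces $c=c'$. An admissible distribution may have infinitely many minimizers.
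\end{remark}

A \emph{procedure} is a sequence of possibly randomized maps $A\mapsto\tau_n$. It may use $d$, $K$ and $\rho_n$. It is \emph{faithful at $F$} if $\Ex\err(\tau_n,\tau^*)\to0$ when the $X_i$ are sampled independently from $F$.

\subsection{Main theorems}

We begin with the elementary lemma on which our upper bounds rest.

\begin{lemma}\label{lem:margin}
Let $c_1,\dots,c_K$ be the cluster means of an MSE clustering of any $Y\in\R^{n\times d}$, and suppose $c_k\ne c_l$. For every $t\ge0$, at most $2nt/|c_k-c_l|$ points of cluster $k$ lie within distance $t$ of the hyperplane bisecting $c_k$ and $c_l$.
\end{lemma}

\begin{remark}
The margin condition of \cite{Levrard} has the same linear form with a much smaller constant, and it implies quadratic growth of the objective. Lemma~\ref{lem:margin} does not imply such growth, and we shall not need it.
\end{remark}

\begin{theorem}[Regret]\label{t:regret}
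(i) For $\lambda,\eta>0$ there is $M=M(d,K,\lambda,\eta)$ such that, for every deterministic $X$ with $\lambda_{\min}(\Sigma_n)\ge\lambda$,
\[
\Pr\{\Reg(\hat\tau)\le M/\Delta\}\ge1-\eta .
\]
(ii) There are $\lambda,c>0$, depending only on $d$ and $K$, with the following property. For all large $n$ and every procedure, some $X$ with $\lambda_{\min}(\Sigma_n)\ge\lambda$ satisfies $\Pr\{\Reg(\tau_n)\ge c/\Delta\}\ge1/2$.
\end{theorem}

Let $\mathcal N$ denote the standard normal distribution function.

\begin{theorem}[Threshold for MSE clustering]\label{t:mse}
The clustering $\hat\tau$ is faithful at every admissible $F$ if and only if $\Delta/\sqrt n\to\infty$. Moreover, there are a distribution $F_*$ with bounded density and a constant $\beta>0$ such that, along any subsequence with $\Delta/\sqrt n\to t\in[0,\infty)$,
\[
\Pr\Bigl\{\err(\hat\tau,\tau^*)>\frac1{2(K+1)}\Bigr\}\longrightarrow\mathcal N(\beta/t)-\frac12
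\]
under $F_*$. For $t=0$ the limit is $1/2$.
\end{theorem}

\begin{theorem}[Threshold for arbitrary procedures]\label{t:any}
A procedure that is faithful at every admissible $F$ exists if and only if $\Delta\log n/\sqrt n\to\infty$. If this condition fails, every procedure is unfaithful at some fixed $F$ with bounded density.
\end{theorem}

In both theorems, the convergence above the threshold is uniform over every weakly compact set of admissible distributions. An example is the set of all distributions with density at most a given constant on a given compact set of positions.

\begin{example}[Mixed membership]
Let $F$ be a symmetric Dirichlet distribution on the simplex in $\R^3$, and let $K=2$. No pair of distinct points of the simplex is invariant under cyclic permutation of the coordinates. The minimizer is therefore not unique, and the consistency theorem of \cite{LSTAP} does not apply. Since $F$ is admissible, Theorem~\ref{t:mse} shows that $\hat\tau$ breaks the symmetry in the same way as the oracle whenever $\Delta\gg\sqrt n$.
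\end{example}

\begin{example}[Four blocks on a square]\label{ex:square}
Assumption (A1) cannot be omitted from Theorem~\ref{t:mse}, even when $\rho=1$. Take $d=K=2$, independent fair signs $s_i,t_i$, a constant $\theta\ge0$, and
\[
X_i=(\tfrac12,0)+\tfrac1{20}\bigl((1+\theta/n)s_i,\ t_i\bigr).
\]
With probability tending to one, the oracle is the split $\tau^s$ by $s_i$ or the split $\tau^t$ by $t_i$. Computing the within-cluster variances gives
\[
400n\{L(\tau^t,X)-L(\tau^s,X)\}=2\theta+U_n+o_P(1),\qquad U_n=n(\bar t^{\,2}-\bar s^2).
\]
Here $U_n$ converges in law to a difference of independent $\chi^2_1$ variables.

Suppose that $\hat\tau$ were faithful at $\theta=0$. Then $\err(\hat\tau,\tau^t)1\{U_n<0\}\to0$ in probability. Given the signs, the likelihood ratio of the graph under $\theta$ relative to $0$ has second moment $e^{O(\theta^2)}$, so the same convergence holds for every fixed $\theta$. A clustering sufficiently close to $\tau^t$ costs at least as much as $\tau^t$, because assigning each point to the nearest of its means gives $\tau^t$. Hence $n\Reg(\hat\tau)\ge\theta/400-o_P(1)$ on $\{-\theta<U_n<0\}$. For large $\theta$ this contradicts Theorem~\ref{t:regret}(i) with $\eta=1/4$.
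\end{example}

\section{Proof of Theorem~\ref{t:regret}}

We collect two known bounds and then prove three lemmas. The symbols $\lesssim$, $O_P$ and $c>0$ hide constants that do not depend on $n$ or $\rho$. In this section they are also uniform over $X$ with $\lambda_{\min}(\Sigma_n)\ge\lambda$.

Let $\mathcal T$ be the family of intersections of at most $J$ open or closed half-spaces, including $\R^d$ itself. Choose $J=J(d,K)\ge K$ so that $\mathcal T$ contains every set
\begin{equation}\label{eq:Tt}
(\mathcal V+[-t,t]^d)\cap(\mathcal V'+[-t,t]^d),
\end{equation}
where $\mathcal V,\mathcal V'$ are closed Voronoi cells of $K$ points. This is possible because each of the two sums is a linear image of a polyhedron defined by at most $K+2d$ inequalities. Write $I(T)=\{i:X_i\in T\}$ and $E=A-P$.

\begin{proposition}\label{prop:known}
(a) $\|E\|=O_P(\sqrt\Delta)$.

(b) For independent centered real random variables $Z_1,\dots,Z_n$,
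\[
\Ex\sup_{T\in\mathcal T}\Bigl|\sum_{i\in I(T)}Z_i\Bigr|\lesssim\Bigl(\sum_i\Ex Z_i^2\Bigr)^{1/2}.
\]
\end{proposition}

Part (a) is \cite[Theorem 5.2]{LR}, since the diagonal of $P$ has norm at most $\rho$. Part (b) is the usual consequence of symmetrization and Dudley's bound for a VC class \cite[Sections 2.2, 2.3 and 2.6]{vdVW}.

\begin{lemma}\label{lem:expand}
There is $M_0=M_0(d,K,\lambda,\eta)\ge1$ such that, if $\sigma^2:=M_0/\Delta\le1$, the following holds with probability at least $1-\eta$. For some orthogonal $W$,
\[
Y:=\rho^{-1/2}\hat XW=X+\xi+r,
\]
where, for all $T\in\mathcal T$,
\begin{equation}\label{eq:noise}
\begin{gathered}
\|r\|_F^2\le n\sigma^4,\qquad
\Bigl|\sum_{i\in I(T)}\xi_i\Bigr|\le\sigma\sqrt n,\\
\sum_{i\in I(T)}|\xi_i|^3\le\sigma^3\bigl(\#I(T)+\sqrt n\bigr).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
After a rotation we may write $\sqrt\rho X=VS^{1/2}$, where $V$ has orthonormal columns and $S$ is diagonal with entries in $[\lambda\Delta,\Delta]$. A variance computation gives $u^\top Ev=O_P(\sqrt\rho)$ for deterministic unit vectors $u,v$. Since $\Delta\ge M_0$ is large, Weyl's inequality lets us work on an event where $\hat S\succeq(\lambda\Delta/2)I$. Write $\hat V=VH+N$ with $H=V^\top\hat V$. The eigenvalue equation gives
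\begin{equation}\label{eq:N}
N=(I-VV^\top)E\hat V\hat S^{-1},\qquad\|N\|=O_P(\Delta^{-1/2}).
\end{equation}
In particular $\|\hat V^\top E\hat V\|=O_P(1)$. Thus $Q=S^{1/2}H\hat S^{-1/2}$ satisfies
\[
Q^\top Q=\hat S^{-1/2}\hat V^\top(A-E)\hat V\hat S^{-1/2}=I+O_P(\Delta^{-1}),
\]
so $Q=W^\top+O_P(\Delta^{-1})$ for an orthogonal $W$. Therefore, in Frobenius norm,
\[
\hat X=A\hat V\hat S^{-1/2}=AVS^{-1/2}Q+EN\hat S^{-1/2}=AVS^{-1/2}W^\top+O_P(\Delta^{-1/2}).
\]
It follows that $Y=X+\xi+r$ with
\[
\xi_i=\Delta^{-1}\sum_{j\ne i}E_{ij}\Sigma_n^{-1}X_j,\qquad\|r\|_F=O_P(\sqrt n/\Delta).
\]
The diagonal of $E$ has been absorbed into $r$.

Split $\xi_i=\xi_i^-+\xi_i^+$ into the terms with $j<i$ and those with $j>i$. Each of the families $(\xi_i^-)_i$ and $(\xi_i^+)_i$ is independent, and Rosenthal's inequality gives $\Ex|\xi_i^\pm|^6\lesssim\Delta^{-3}$. Apply Proposition~\ref{prop:known}(b) to the coordinates of $\xi_i^\pm$ and to $|\xi_i^\pm|^3-\Ex|\xi_i^\pm|^3$. Markov's inequality then yields \eqref{eq:noise} for large $M_0$.
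\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $\delta=|c_k-c_l|$, let $n_k,n_l$ be the two cluster sizes, and let $R$ index the $m$ points in question. Move these points to cluster $l$. With the centers held fixed, the sum of squares rises by at most $2\delta tm$.

Put $p=\sum_{i\in R}(Y_i-c_k)$ and $q=\sum_{i\in R}(Y_i-c_l)$, so that $|p-q|=m\delta$. Replacing the two centers by the new means lowers the sum of squares by
\[
\frac{|p|^2}{n_k-m}+\frac{|q|^2}{n_l+m}\ge\frac{(|p|+|q|)^2}{n_k+n_l}\ge\frac{m^2\delta^2}n .
\]
(If $m=n_k$, then $p=0$ and the first term is omitted.) Optimality gives $m^2\delta^2/n\le2\delta tm$.
\end{proof}

The next lemma is deterministic. It transfers the margin bound from the perturbed points back to the original ones.

\begin{lemma}\label{lem:det}
Let $n^{-1/2}\le\sigma\le1$, and let $Y=X+\xi+r$ satisfy \eqref{eq:noise}. Every MSE clustering $\hat\tau$ of $Y$ has $\Reg(\hat\tau)\lesssim\sigma^2$.
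\end{lemma}

\begin{proof}
Put $\zeta=\xi+r$. By \eqref{eq:noise}, $\|\zeta\|_F^2\lesssim n\sigma^2$ and $\sum_i|r_i|\le n\sigma^2$. Note also that $\sigma\sqrt n\le n\sigma^2$.

Let $\tau^\circ$ assign each $X_i$ to its nearest center in an optimal codebook for $F_n$, with ties going to the least index. It minimizes $L(\cdot,X)$, and its clusters have the form $I(T)$. Expanding the inequality $\|\Pi_{\tau^\circ}Y\|_F^2\le\|\Pi_{\hat\tau}Y\|_F^2$ gives
\[
n\Reg(\hat\tau)\le2\langle\Pi_{\hat\tau}X-\Pi_{\tau^\circ}X,\zeta\rangle+\|\zeta\|_F^2
\le2\langle\Pi_{\hat\tau}X,\xi\rangle+O(n\sigma^2).
\]

Let $\hat c_k$ and $\bar x_k$ be the means of $Y$ and $X$ over cluster $k$ of $\hat\tau$. Let $c_k'$ be the projection of $\hat c_k$ onto $\B$. Since $|c_k'-\bar x_k|\le|\hat c_k-\bar x_k|$, we have $\sum_i|c'_{\hat\tau(i)}-\bar x_{\hat\tau(i)}|^2\le\|\zeta\|_F^2$. By Cauchy--Schwarz, it suffices to show that $\sum_ic'_{\hat\tau(i)}\cdot\xi_i\lesssim n\sigma^2$.

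Let $\tau'(i)$ be the least index of a center $\hat c_k$ nearest to $X_i$. The clusters of $\tau'$ have the form $I(T)$, so $|\sum_ic'_{\tau'(i)}\cdot\xi_i|\le Kn\sigma^2$. Fix $k,l$ with $\hat c_k\ne\hat c_l$, and put
\[
\delta=\min\{2,|\hat c_k-\hat c_l|\},\qquad R=\{i:\hat\tau(i)=k,\ \tau'(i)=l\}.
\]
Since $|c_k'-c_l'|\le\delta$, it remains to prove
\begin{equation}\label{eq:cross}
\sum_{i\in R}|\xi_i|\lesssim n\sigma^2/\delta .
\end{equation}

Let $T_t$ be the set \eqref{eq:Tt} formed from the closed cells of $\hat c_k$ and $\hat c_l$, and let $n(t)=\#I(T_t)$. Suppose that $X_i\in T_t$ and $|\xi_i|,|r_i|\le t$. Then $Y_i$ is within $(\sqrt d+2)t$ of both cells. It also lies in the cell of its own center $\hat c_m$, where $m=\hat\tau(i)$. One of $\hat c_k,\hat c_l$ is at distance at least $\delta/2$ from $\hat c_m$, and $Y_i$ is within $(\sqrt d+2)t$ of the corresponding bisector. By Lemma~\ref{lem:margin}, summed over $m$, there are $O(nt/\delta)$ such indices. Counting the other indices with \eqref{eq:noise}, we obtain
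\[
n(t)\le O(nt/\delta)+(\sigma/t)^3\bigl(n(t)+\sqrt n\bigr)+n\sigma^4/t^2 .
\]
Consequently $n(t)\lesssim nt/\delta$ for all $t\ge2\sigma$.

Indices with $|\xi_i|\le|r_i|$ contribute at most $n\sigma^2$ to \eqref{eq:cross}. For any other $i\in R$, the point $X_i$ lies in cell $l$ and is within $|\zeta_i|\le2|\xi_i|$ of cell $k$. Hence $X_i\in T_{2|\xi_i|}$. Those with $|\xi_i|\le\sigma$ contribute at most $\sigma n(2\sigma)\lesssim n\sigma^2/\delta$. For $j\ge0$, those with $2^j\sigma<|\xi_i|\le2^{j+1}\sigma$ contribute at most
\[
(2^j\sigma)^{-2}\sigma^3\bigl(n(2^{j+2}\sigma)+\sqrt n\bigr)\lesssim2^{-j}n\sigma^2/\delta .
\]
Summing over $j$ proves \eqref{eq:cross}.
\end{proof}

All our lower bounds use positions in the ball $\Omega$ of radius $1/8$ about $e_1/2$. Inner products between points of $\Omega$ lie in $[1/10,1/2]$.

\begin{proof}[Proof of Theorem~\ref{t:regret}]
MSE clustering is unchanged by rotation and scaling. Part (i) therefore follows from Lemmas~\ref{lem:expand} and~\ref{lem:det} if $\Delta\ge M_0$, and from $\Reg\le1$ otherwise.

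For (ii), fix equally spaced collinear points $C^\circ=(z_1,\dots,z_K)$ inside $\Omega$. Let $h=\alpha/\sqrt\Delta$, and take $m=\alpha'nh+O(1)$ with $2dK$ dividing $n-m$. The constants $\alpha,\alpha'$ will be small. Note that $m\to\infty$.

Distribute $n-m$ vertices equally among the points $z_k\pm r_0e_j$, where $r_0$ is a small constant. This bounds $\lambda_{\min}(\Sigma_n)$ below. The contribution $\Psi(C)$ of these vertices to $\Phi(C,F_n)$ satisfies
\[
\Psi(C)\ge\Psi(C^\circ)+c\,\dist(C,C^\circ)^2 .
\]
Indeed, near $C^\circ$ each group lies in one cell and $\Psi$ is an explicit quadratic. Elsewhere some group is a fixed distance from every center.

Place the other $m$ vertices at $(z_1+z_2)/2+s_ihv$, where $v$ is the unit vector along $z_2-z_1$ and the $s_i$ are independent fair signs. Let $\tau$ be any clustering and $C$ its cluster means, with arbitrary centers for empty clusters. Relabel so that $u=|C-C^\circ|=\dist(C,C^\circ)$. Suppose that $\tau$ gives $e$ of the $m$ special vertices a label other than that of the nearest $z_k$. Then
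\[
\Reg(\tau)\ge L(\tau,X)-\Phi(C^\circ,F_n)\ge cu^2+\frac{che}n-\frac{4um}n\ge\frac{che}n-O\Bigl(\frac{m^2}{n^2}\Bigr).
\]
If $e\ge m/4$ and $\alpha'$ is small, this is at least a constant times $h^2$.

The Kullback--Leibler divergence of the graph law from the law obtained by setting all $s_i=0$ is at most $80m\Delta h^2=80\alpha^2m$. This also bounds the mutual information between the signs and $A$. For a given $\tau$, Hoeffding's inequality shows that at most $K!\,2^m\exp(-m/8)$ sign vectors have $e<m/4$ under some relabeling. Fano's inequality gives
\[
\Pr(e<m/4)\le\frac{80\alpha^2m+\log2}{m/8-\log K!}\le\frac12
\]
for small $\alpha$ and large $n$. Some choice of the signs therefore gives the required $X$.
\end{proof}

\section{The threshold for MSE clustering}

In this section we prove Theorem~\ref{t:mse}. We show that regret $o_P(n^{-1/2})$ implies faithfulness, and then that the embedding has a bias of exact order $1/\Delta$.

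\subsection{Near-minimizers}

\begin{lemma}\label{lem:stable}
Let $X_1,\dots,X_n$ be independent with law $F^{(n)}$ on $\B$, where $F^{(n)}$ converges weakly to an admissible $F$. Let $\mathcal M$ be the set of minimizers of $\Phi(\cdot,F)$. Suppose that random codebooks $C_n$ and clusterings $\tau_n$ satisfy
\begin{equation}\label{eq:soft}
n^{-1}\sum_i|X_i-c_{n,\tau_n(i)}|^2\le\Phi_n^*+o_P(1).
\end{equation}
(a) There are $\bar C_n\in\mathcal M$ with $|C_n-\bar C_n|=o_P(1)$. For any such $\bar C_n$, the label $\tau_n(i)$ is that of the center of $\bar C_n$ nearest to $X_i$ for all but $o_P(n)$ indices.

(b) If also $\Phi(C_n,F_n)\le\Phi_n^*+o_P(n^{-1/2})$, then $\err(\tau_n,\tau^*)=o_P(1)$.
\end{lemma}

\begin{proof}
(a) We have $F_n\to F$ in probability in the bounded Lipschitz metric, so $\Phi(\cdot,F_n)\to\Phi(\cdot,F)$ uniformly. Compactness gives $\bar C_n$, and \eqref{eq:soft} remains true with $\bar C_n$ in place of $C_n$.

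Let $\gamma_C(x)$ be the gap between the two smallest of the numbers $|x-c_k|^2$, and let $\varphi_t(u)=\min\{1,(2-u/t)_+\}$. For $C\in\mathcal M$ we have $F\{\gamma_C=0\}=0$. By Dini's theorem, $\int\varphi_t(\gamma_C)\,dF\to0$ as $t\downarrow0$, uniformly on $\mathcal M$. For fixed $t$, \eqref{eq:soft} bounds the fraction of exceptional indices by
\[
F_n\{\gamma_{\bar C_n}\le t\}+o_P(1)\le\sup_{C\in\mathcal M}\int\varphi_t(\gamma_C)\,dF+o_P(1).
\]
This proves (a).

(b) Part (a) also applies to the oracle. It therefore suffices to prove the following for fixed $\delta>0$ and deterministic $\varepsilon_n=o(n^{-1/2})$: with probability tending to one, no two $\varepsilon_n$-minimizers of $\Phi(\cdot,F_n)$ have $\dist\ge\delta$.

Take $C,C'\in\mathcal M$ with $\dist(C,C')\ge\delta$. The function $f_C-f_{C'}$ has mean zero under $F$, and by (A1) it takes both signs on the support. Hence there are neighborhoods $U\ni C$ and $U'\ni C'$, open sets $B_\pm$ of positive $F$-mass, and $a>0$, such that
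\[
\pm(f_D-f_{D'})\ge a\quad\text{on }B_\pm\qquad\text{for all }D\in U,\ D'\in U'.
\]
For some $q>0$ and all large $n$ we can write $F^{(n)}=qF_++qF_-+(1-2q)F_0$, with probability measures $F_\pm$ carried by $B_\pm$. Generate the sample by first selecting $m\sim\mathrm{Bin}(n,2q)$ indices. For each selected index, draw one point from each of $F_\pm$ and choose between them by a fair sign. Draw the other points from $F_0$. Now condition on everything except the signs.

Changing one sign from $-$ to $+$ increases
\[
Z=\inf_{U}\Phi(\cdot,F_n)-\inf_{U'}\Phi(\cdot,F_n)
\]
by at least $2a/n$. The sign vectors for which $Z$ lies in a given half-open interval of length $2a/n$ thus form an antichain. By Sperner's theorem they have probability at most $m^{-1/2}$. Therefore
\[
\Pr(|Z|\le\varepsilon_n)\le(1+n\varepsilon_n/a)(qn)^{-1/2}+\Pr(m<qn)\to0 .
\]
So, with probability tending to one, $U\times U'$ contains no pair of $\varepsilon_n$-minimizers. Finitely many such open products cover the compact set $\{(C,C')\in\mathcal M^2:\dist(C,C')\ge\delta\}$. Uniform convergence of $\Phi(\cdot,F_n)$ excludes all remaining pairs with $\dist\ge\delta$.
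\end{proof}

Suppose that $\Delta/\sqrt n\to\infty$. Theorem~\ref{t:regret}, applied conditionally on $X$, gives $\Reg(\hat\tau)=o_P(n^{-1/2})$. Apply Lemma~\ref{lem:stable} with $C_n$ the means of $X$ over the clusters of $\hat\tau$. This proves the sufficiency in Theorem~\ref{t:mse}. Because $F^{(n)}$ may vary, the convergence is uniform on weakly compact sets of admissible distributions.

\subsection{A family of tied distributions}\label{sec:family}

Let $s=1/(50K)$ and $z_t=(\frac12+st)e_1$. Let $F_*$ be the equal mixture of the uniform distributions on $K+1$ balls $B_t\subset\Omega$ of a common small radius $r_0<s/8$. Their centers are $z_t$ for $t=-1,0,1$ and for the $K-2$ further values $t=4,7,\dots,3K-5$. Define
\[
C^1=(z_{-1},z_{1/2},z_4,z_7,\dots),\qquad C^2=(z_{-1/2},z_1,z_4,z_7,\dots).
\]
If the balls are shrunk to points, an optimal codebook merges a closest pair, so it is $C^1$ or $C^2$. Near these two codebooks each ball lies in one cell, and $\Phi(\cdot,F_*)$ is an explicit quadratic. Hence, for small $r_0$, they have the same value $\Phi_*$ and
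\begin{equation}\label{eq:growth}
\Phi(C,F_*)\ge\Phi_*+c\min_{j=1,2}\dist(C,C^j)^2\qquad(C\in\B^K).
\end{equation}
Let $\tau^j$ assign each $X_i$ to its nearest center in $C^j$, and put
\[
f=f_{C^1}-f_{C^2},\qquad Z_n=n^{-1/2}\sum_if(X_i).
\]

For Section~\ref{sec:any} we also need tied distributions with mass near a cell boundary. Let $y=x_1-(\frac12-\frac s4)$, so that $y=0$ bisects $z_{-1}$ and $z_{1/2}$. Define the \emph{bridge}
\[
B=\{x:|y|\le s/8,\ |x_j|\le s/d\text{ for }j\ge2\}\subset\Omega .
\]
Form $K+1$ regions by adjoining $B\cap\{y<0\}$ to $B_{-1}$ and $B\cap\{y\ge0\}$ to $B_0$, leaving the other balls unchanged. Each region lies in one cell of $C^1$ and in one cell of $C^2$. Let $\mathcal A$ be the finite-dimensional space of functions on their union that are affine on each region. It contains $1$ and $f$.

Every region contains a ball, so the $L^2(F_*)$ inner product is nondegenerate on $\mathcal A$. For $g\in L^1(B)$ there is thus a unique $\psi_g\in\mathcal A$ with
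\[
\int\varphi\psi_g\,dF_*=\int_B\varphi g\,dx\qquad(\varphi\in\mathcal A),
\]
and $\|\psi_g\|_\infty\lesssim\|g\|_1$. For a small constant $\alpha>0$ let
\[
\mathcal G=\{g\in L^1(B):0\le g\le\alpha\},\qquad dF_g=(1-\psi_g)\,dF_*+g\,dx .
\]
We take $\alpha$ small enough that $|\psi_g|\le1/4$ on $\mathcal G$. Each $F_g$ is then a probability measure with bounded density, and it agrees with $F_*$ on $\mathcal A$. The choice $g=0$ gives $F_*$.

\begin{lemma}\label{lem:oracle}
If $\alpha$ is small, the minimizers of $\Phi(\cdot,F_g)$ are $C^1$ and $C^2$ for every $g\in\mathcal G$. Suppose that $g_n,g\in\mathcal G$, that $F_{g_n}\to F_g$ weakly, and that the positions are sampled from $F_{g_n}$. Then $Z_n$ converges in law to $N(0,v^2)$, where $v^2=\int f^2dF_g\in(0,1]$. Moreover $\err(\tau^*,\tau^j)=o_P(1)$, where $j=1$ if $Z_n<0$ and $j=2$ otherwise.
\end{lemma}

\begin{proof}
Since $f\in\mathcal A$, we have $\int f\,dF_g=0$. Let $u=|C-C^j|$. Consider the function equal to $|x-c_k|^2-|x-c_k^j|^2$ on the $k$th cell of $C^j$. It belongs to $\mathcal A$. It differs from $f_C-f_{C^j}$ by $O(u)$, and only within distance $O(u)$ of the bisectors of $C^j$. As $F_g-F_*$ has density $O(\alpha)$,
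\[
\Bigl|\int(f_C-f_{C^j})\,d(F_g-F_*)\Bigr|\lesssim\alpha u^2 .
\]
Together with \eqref{eq:growth}, this identifies the minimizers. The limit of $Z_n$ follows from the central limit theorem.

By Lemma~\ref{lem:stable}(a), the oracle and its codebook $C^*$ are within $o_P(1)$ of $\tau^j$ and $C^j$ for some random $j$. Since $f_C$ is uniformly Lipschitz in $C$, Dudley's bound gives
\[
\Ex\sup_{|C-C^l|\le\delta}\Bigl|\int(f_C-f_{C^l})\,d(F_n-F_{g_n})\Bigr|\lesssim\delta/\sqrt n\qquad(l=1,2).
\]
As $C^j$ is optimal for $F_{g_n}$, we obtain
\[
\Phi(C^j,F_n)-o_P(n^{-1/2})\le\Phi(C^*,F_n)\le\Phi(C^{3-j},F_n).
\]
The limit of $Z_n$ has no atom at zero, so its sign determines $j$ with probability tending to one.
\end{proof}

\subsection{The bias of the embedding}

\begin{lemma}\label{lem:bias}
Let the positions be sampled from $F_*$, let $\rho\to0$, and let $Y$ be as in Lemma~\ref{lem:expand}. There is a constant $\beta_0>0$ such that
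\[
L(\tau^1,Y)-L(\tau^2,Y)=\frac{Z_n}{\sqrt n}+\frac{\beta_0+o_P(1)}\Delta .
\]
\end{lemma}

\begin{proof}
Condition on $X$, and use $V,S,H,N$ from the proof of Lemma~\ref{lem:expand}. Put $\hat P=\hat X\hat X^\top$. Let $u$ be the normalized indicator of a cluster of $\tau^1$ or $\tau^2$, and let $w=(I-VV^\top)u$. With probability tending to one, the entries of $u$, $w$ and $V$ are $O(n^{-1/2})$. We expand the three parts of $u^\top\hat Pu$.

First, $A-\hat P$ has norm at most $\|E\|$ and annihilates $\hat V$, while $\|(I-\hat V\hat V^\top)V\|=\|N\|$. Hence
\[
V^\top\hat PV=S+V^\top EV+O(\|E\|\|N\|^2)=S+o_P(1).
\]
Second, $w^\top\hat Pw=|w^\top E(VH+N)\hat S^{-1/2}|^2=O_P(1/\Delta)$.

Third, $\hat SH^\top=H^\top S+\hat V^\top EV$ and $\hat VH^\top=V+O_P(\Delta^{-1/2})$. These give $\hat V\hat S^{-1}H^\top=VS^{-1}+O_P(\Delta^{-3/2})$. Using \eqref{eq:N} and $w^\top EV=o_P(1)$, we find
\[
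w^\top\hat PV=w^\top E(VH+N)H^\top=w^\top E^2VS^{-1}+o_P(1).
\]
For a column $v$ of $V$, the diagonal of $E$ contributes $O_P(\rho\sqrt\Delta)$ to $w^\top E^2v$. The rest is
\[
\sum_{i\ne j}w_iv_iE_{ij}^2+\sum_{i,j,k\text{ distinct}}w_iv_kE_{ij}E_{jk}.
\]
Its variance is $O(\rho+n\rho^2)=o(\Delta^2)$. Its mean is $\Delta w^\top Dv+o(\Delta)$, where $D=\operatorname{diag}(X_i\cdot\mu_n)$ and $\mu_n$ is the mean of the positions.

Now $VS^{-1}V^\top=X\Sigma_n^{-2}X^\top/(n\Delta)$. Combining the three parts and summing over the clusters gives
\[
\tr\{\Pi_{\tau^j}(\hat P-P)\}=\frac2n\tr\{(\Pi_{\tau^j}X)^\top(I-VV^\top)DX\Sigma_n^{-2}\}+o_P(1).
\]
Up to $o_P(1)$, the $i$th row of $\Gamma=(\Pi_{\tau^1}-\Pi_{\tau^2})X$ is $-se_1/2$, $se_1$ or $-se_1/2$, according as $X_i$ lies in $B_{-1}$, $B_0$ or $B_1$. It is zero on the other balls. These weights form a second difference and annihilate linear functions. Hence $X^\top\Gamma=o_P(n)$, and the term with $VV^\top$ is negligible in the difference between $j=1$ and $j=2$.

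Let $\mu$ and $\Sigma$ be the mean and second moment matrix of $F_*$. The quadratic $x\mapsto(e_1^\top\Sigma^{-2}x)(x\cdot\mu)$ has constant second difference $2s^2(e_1^\top\Sigma^{-2}e_1)(e_1\cdot\mu)$ at step $se_1$. Therefore
\[
\tr\{(\Pi_{\tau^1}-\Pi_{\tau^2})(\hat P-P)\}\to-\beta_0,\qquad
\beta_0=\frac{2s^3(e_1^\top\Sigma^{-2}e_1)(e_1\cdot\mu)}{K+1}>0,
\]
in probability. To conclude, use $L(\tau,Y)=\Delta^{-1}\tr\{(I-\Pi_\tau)\hat P\}$, the same identity for $X$ and $P$, and $L(\tau^j,X)=\Phi(C^j,F_n)+O_P(1/n)$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{t:mse}]
Work under $F_*$, along a subsequence with $\Delta/\sqrt n\to t<\infty$. By Theorem~\ref{t:regret} and Lemma~\ref{lem:stable}(a), $\err(\hat\tau,\tau^j)=o_P(1)$ for some random $j$. The means $\hat C$ of $Y$ over the clusters of $\hat\tau$ are then within $o_P(1)$ of $C^j$.

The balls are a fixed distance from the cell boundaries of $C^j$. Assigning $Y_i$ to $\hat c_{\tau^j(i)}$ instead of its nearest center thus costs at most a constant times
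\[
|\xi_i+r_i|\,1\{|\xi_i+r_i|\ge c\}\lesssim|\xi_i|^3+|r_i|^2 .
\]
By \eqref{eq:noise},
\[
L(\tau^j,Y)-O_P(\Delta^{-3/2})\le L(\hat\tau,Y)\le L(\tau^{3-j},Y).
\]
Lemma~\ref{lem:bias} now shows that, outside an event of vanishing probability, $j=1$ exactly when $Z_n<-\beta_0/t$. By Lemma~\ref{lem:oracle}, the oracle chooses $\tau^1$ when $Z_n<0$. Since $\err(\tau^1,\tau^2)\to1/(K+1)$, the stated limit holds with $\beta=\beta_0/v$. It is positive, which proves necessity.
\end{proof}

\section{The threshold for arbitrary procedures}\label{sec:any}

We now prove Theorem~\ref{t:any}. The guiding picture is as follows. The graph reveals the latent distribution up to frequencies of order $\sqrt{\Delta\log n}$. Because the loss has a kink along each cell boundary, frequencies above $\omega$ can change the objective by $\omega^{-2}$. This must be small compared with $n^{-1/2}$.

\subsection{A faithful procedure}

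Assume that $\Delta\log n/\sqrt n\to\infty$. Put $\omega=n^{1/4}\min\{(\Delta\log n/\sqrt n)^{1/4},\log n\}$ and $h=1/\omega$. Then
\begin{equation}\label{eq:omega}
h^2=o(n^{-1/2}),\qquad\omega^2/\Delta=o(\log n),\qquad\omega=n^{1/4+o(1)}.
\end{equation}
The term $|x|^2$ in $f_C(x)$ does not depend on $C$, so we work with
\[
\ell_C(x)=f_C(x)-|x|^2=\min_k\ell_k(x),\qquad\ell_k(x)=|c_k|^2-2c_k\cdot x .
\]
We replace $\ell_C$ by a band-limited majorant, in the manner of Beurling and Selberg \cite{Vaaler}. The approximation is one-sided because Lemma~\ref{lem:margin} controls its error only at an optimal codebook.

\begin{lemma}\label{lem:majorant}
There are smooth functions $m_C\ge\ell_C$ on $\R^d$, depending only on $C$ and $\omega$, with the following properties.

(a) $|(v_1\cdot\nabla)\cdots(v_k\cdot\nabla)m_C|\le M_1\omega^{k-1}\prod_j|v_j|$ for all $k\ge1$, with $M_1=M_1(d)$.

(b) $|m_C-m_{C'}|\lesssim|C-C'|$ on $\B$.

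(c) If $C$ consists of the means of an MSE clustering of $X$, then $\int(m_C-\ell_C)\,dF_n\lesssim h^2$.
\end{lemma}

\begin{proof}
Let $\kappa$ be an even Schwartz probability density whose Fourier transform is supported in the unit ball, and let $\kappa_h=h^{-d}\kappa(\cdot/h)$. Since $\ell_C$ is concave and $2$-Lipschitz, $e_C=\ell_C-\kappa_h*\ell_C$ satisfies $0\le e_C\lesssim h$. Define
\[
b_C(x)=\sup_{x'}\frac{e_C(x')}{(1+|x-x'|/h)^3},\qquad m_C=\kappa_h*(\ell_C+M_2b_C),
\]
where $M_2^{-1}=\int\kappa(z)(1+|z|)^{-3}dz$. We have
\[
(1+|z|)^{-3}b_C(x)\le b_C(x+hz)\le(1+|z|)^3b_C(x).
\]
Hence $e_C\le b_C\le M_2\kappa_h*b_C\lesssim b_C$, and so $0\le m_C-\ell_C\lesssim b_C$.

The gradient of $m_C$ is bounded by a constant and has spectrum in the ball of radius $\omega$. Bernstein's inequality for band-limited functions gives (a). Next, $|\ell_C(x)-\ell_{C'}(x)|\lesssim|C-C'|(1+|x|)$. This bound passes in turn to $e_C$, $b_C$ and $m_C$, giving (b).

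For (c), let $X_i$ belong to cluster $k$. For each $l$ with $\delta_l=|c_k-c_l|>0$, let $t_{il}$ be the distance from $X_i$ to the corresponding bisector. Since $\ell_C\le\ell_k=\kappa_h*\ell_k$,
\[
e_C(x')\le\kappa_h*(\ell_k-\ell_C)(x')\le\sum_l2\delta_l\int\kappa(z)\bigl(|x'-X_i|+h|z|-t_{il}\bigr)_+dz .
\]
The inequality $(u-t)_+\le h(1+u/h)^3(1+t/h)^{-2}$, valid for $u,t\ge0$, now gives
\[
b_C(X_i)\lesssim h\sum_l\delta_l(1+t_{il}/h)^{-2}.
\]
By Lemma~\ref{lem:margin} and integration by parts, the sum of $(1+t_{il}/h)^{-2}$ over cluster $k$ is at most $2nh/\delta_l$. Summing over $k$ and $l$ proves (c).
\end{proof}

For a finite family of vectors $v=(v_j)$, define
\[
\Theta(v;m)=\Bigl[\prod_j(1+v_j\cdot\nabla)\,m\Bigr](0).
\]
This approximates $m(\sum_jv_j)$ and is affine in each $v_j$. Independent centered noise in the $v_j$ therefore causes no bias.

\begin{lemma}\label{lem:product}
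If $m$ satisfies Lemma~\ref{lem:majorant}(a), then
\begin{align*}
\Bigl|\Theta(v;m)-m\Bigl(\sum_jv_j\Bigr)\Bigr|&\le\frac{M_1}\omega\Bigl\{\exp\Bigl(\frac{\omega^2}2\sum_j|v_j|^2\Bigr)-1\Bigr\},\\
|\Theta(v;m)-\Theta(v';m)|&\le M_1\exp\Bigl(\frac{\omega^2}2\sum_j(|v_j|^2+|v_j'|^2)\Bigr)\sum_j|v_j-v_j'|.
\end{align*}
\end{lemma}

\begin{proof}
Let $\mathsf T_v$ denote translation by $v$. Taylor's formula reads
\[
1+v\cdot\nabla=\mathsf T_v-\int_0^1(1-t)\mathsf T_{tv}(v\cdot\nabla)^2dt .
\]
Expand the product. The term consisting only of translations is $m(\sum_jv_j)$. The term that uses the integral for $j$ in a nonempty set $R$ is at most $(M_1/\omega)\prod_{j\in R}(\omega^2|v_j|^2/2)$ in absolute value. Summing over $R$ gives the first bound. For the second, change one vector at a time and apply the same expansion to $((v_j-v_j')\cdot\nabla)m$.
\end{proof}

The procedure has four steps. Step 2 uses a three-view moment identity of the kind employed in \cite{AHK}. If an inverse or square root below is undefined, the output is arbitrary.
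\begin{enumerate}
\item Split $[n]$ into three nearly equal sets $I_1,I_2,I_3$, indexed modulo $3$. Embed each induced subgraph, multiply by $\rho^{-1/2}$, and project the rows onto $\B$. Call the resulting vectors $u_j$.
\item For $a\ne b$ let
\[
Q_{ab}=\frac1{\rho\,\#I_a\,\#I_b}\sum_{i\in I_a,\,j\in I_b}A_{ij}u_iu_j^\top .
\]
Let $\hat G_1$ be the positive square root of the symmetric part of $Q_{12}Q_{32}^{-1}Q_{31}$, and let $\hat G_a=Q_{a1}\hat G_1^{-1}$ for $a=2,3$. For $j\in I_a$ put $w_j=\hat G_a^{-1}u_j/(\rho\,\#I_a)$.
\item For $i\in I_a$ let $\Theta_i(C)=\Theta\bigl((A_{ij}w_j)_{j\in I_{a+1}};m_C\bigr)$. Choose $\tilde C$ to minimize $\sum_i\Theta_i(C)$ over a fixed $1/n$-net of $\B^K$ with at most $(3n)^{dK}$ elements.
\item Assign $i\in I_a$ to the center of $\tilde C$ nearest to $\tilde X_i=\sum_{j\in I_{a+1}}A_{ij}w_j$.
\end{enumerate}

\begin{proof}[Proof of sufficiency in Theorem~\ref{t:any}]
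Let the positions be as in Lemma~\ref{lem:stable}. Condition on them and on the edges within each $I_a$. Put $G_a=(\#I_a)^{-1}\sum_{j\in I_a}u_jX_j^\top$. By Lemma~\ref{lem:expand}, $G_a$ is within $o_P(1)$ of an orthogonal matrix times the second moment matrix of $F$. We may therefore assume $\|G_a^{-1}\|\lesssim1$.

The matrix $Q_{ab}$ has conditional mean $G_aG_b^\top$, and its entries have variance $O(1/(n\Delta))$. At these means, $Q_{12}Q_{32}^{-1}Q_{31}$ equals $G_1G_1^\top$. Let $W$ be the orthogonal matrix with $(G_1G_1^\top)^{1/2}=G_1W$. It is fixed by the conditioning, and
\[
\hat G_a=G_aW+O_P\bigl((n\Delta)^{-1/2}\bigr),\qquad a=1,2,3 .
\]
Define $w_j^\circ$, $\Theta_i^\circ$ and $\tilde X_i^\circ$ by using $G_aW$ in place of $\hat G_a$. Then
\[
|w_j^\circ|\lesssim\Delta^{-1},\qquad\max_j|w_j-w_j^\circ|=O_P\bigl((n\Delta)^{-1/2}\Delta^{-1}\bigr),
\]
and for $i\in I_a$,
\[
\sum_{j\in I_{a+1}}P_{ij}w_j^\circ=W^\top X_i=:X_i' .
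\]
We claim that
\begin{equation}\label{eq:unif}
\max_{C\text{ in the net}}\Bigl|\frac1n\sum_i\{\Theta_i(C)-m_C(X_i')\}\Bigr|=O_P(n^{-2/3}).
\end{equation}
There are three errors to bound.

\emph{Estimated weights.} All degrees are at most $2\Delta$ with probability tending to one. By \eqref{eq:omega} and the second bound in Lemma~\ref{lem:product},
\[
\max_{i,C}|\Theta_i(C)-\Theta_i^\circ(C)|\le e^{O(\omega^2/\Delta)}O_P\bigl((n\Delta)^{-1/2}\bigr)=O_P(n^{-3/4+o(1)}).
\]

\emph{Bias.} Independence gives $\Ex\Theta_i^\circ(C)=\Theta((P_{ij}w_j^\circ)_j;m_C)$. Since $\sum_j|P_{ij}w_j^\circ|^2\lesssim1/n$, the first bound in Lemma~\ref{lem:product} shows that this is $m_C(X_i')+O(\omega/n)$.

\emph{Fluctuation.} The same bound gives
\[
|\Theta_i^\circ(C)-m_C(X_i')|\lesssim|\tilde X_i^\circ-X_i'|+\omega^{-1}\exp\{O(\omega^2\deg(i)/\Delta^2)\}.
\]
Fix $p\ge2$. The first term has $L^p$ norm $O(\Delta^{-1/2})$ by Rosenthal's inequality. The second has $L^p$ norm at most $\omega^{-1}e^{O(\omega^2/\Delta)}$, because $\Ex e^{t\deg(i)}\le\exp\{\Delta(e^t-1)\}$ for $t\ge0$ and $\omega^2/\Delta^2\to0$. Both norms are at most $n^{-1/4+o(1)}$.

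Different indices $i$ use disjoint sets of edges, so the $\Theta_i^\circ(C)$ are independent. By the Marcinkiewicz--Zygmund inequality, their centered average has $L^p$ norm at most $n^{-3/4+o(1)}$. Markov's inequality with $p>12(dK+1)$ and a union bound over the net complete the proof of \eqref{eq:unif}.

Let $F_n'$ be the empirical distribution of the $X_i'$, and let $C^*$ be their oracle codebook. Compare $\tilde C$ with a net point nearest to $C^*$. Lemma~\ref{lem:majorant} and \eqref{eq:unif} give
\begin{align*}
\int\ell_{\tilde C}\,dF_n'\le\int m_{\tilde C}\,dF_n'
&\le\int m_{C^*}\,dF_n'+O_P(n^{-2/3})\\
&\le\int\ell_{C^*}\,dF_n'+O(h^2)+O_P(n^{-2/3}).
\end{align*}
Thus $\Phi(W\tilde C,F_n)\le\Phi_n^*+o_P(n^{-1/2})$. In Step 4, using $\tilde X_i$ in place of $X_i'$ raises the average cost by at most $4n^{-1}\sum_i|\tilde X_i-X_i'|=o_P(1)$. So \eqref{eq:soft} also holds. Lemma~\ref{lem:stable}(b) proves faithfulness, uniformly on weakly compact sets of admissible distributions.
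\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of necessity in Theorem~\ref{t:any}]
Pass to a subsequence on which $\Delta\log n\le H_0\sqrt n$ for a constant $H_0$. Suppose that a procedure is faithful at every $F_g$, $g\in\mathcal G$, from Section~\ref{sec:family}. Let $\mathcal R_n(g)=\Ex\err(\tau_n,\tau^*)$ under $F_g$.

Let $\mathcal E$ be the event that one output cluster contains more than half of the vertices in $B_0$ and more than half of those in $B_1$. With probability tending to one, each ball holds more than $n/(2(K+1))$ vertices. In that case $\mathcal E$ holds if $\err(\tau_n,\tau^1)\le1/(4(K+1))$, and it fails if $\err(\tau_n,\tau^2)\le1/(4(K+1))$. For $g_n$ as in Lemma~\ref{lem:oracle}, Markov's inequality therefore gives
\begin{equation}\label{eq:decision}
\Pr_{F_{g_n}}\bigl(\mathcal E\,\triangle\,\{Z_n<0\}\bigr)\le8(K+1)\mathcal R_n(g_n)+o(1).
\end{equation}
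Put $\Lambda=108H_0$ and $\nu=\frac34s\alpha(2s/d)^{d-1}$. Choose $\varepsilon>0$ with
\[
8(K+1)\varepsilon<\mathcal N(\nu/\Lambda)-\tfrac12 .
\]

\emph{An oscillating distribution.} The set $\mathcal G$ is complete in $L^1$, and each $\mathcal R_n$ is continuous on it. By Baire's theorem, there are $n_0$ and a nonempty open subset of $\mathcal G$ on which $\mathcal R_n\le\varepsilon$ for all $n\ge n_0$. We can therefore fix $b\in(0,s/8)$ and $g_0\in\mathcal G$ with two properties. First, $g_0=\alpha/2$ on $B\cap\{|y|\le b\}$. Second, every $g\in\mathcal G$ that equals $g_0$ off this slab lies in the open set.

Now let $\omega^2=\Lambda\sqrt n$, and define on $B$
\[
\phi(y)=(1-y^2/b^2)_+^{12},\qquad\chi(y)=-\frac\alpha{4\omega^2}\frac{d^2}{dy^2}\{\phi(y)\cos\omega y\}.
\]
For large $n$ we have $|\chi|\le\alpha/2$, so $g_n=g_0+\chi$ lies in the open set. Also $F':=F_{g_n}\to F_{g_0}$ weakly. By Lemma~\ref{lem:oracle} and \eqref{eq:decision},
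\begin{equation}\label{eq:upper}
\Pr_{F'}(\mathcal E)\le\tfrac12+8(K+1)\varepsilon+o(1).
\end{equation}

\emph{Removing the oscillation.} The function $\chi$ is even, and
\[
\int_0^\infty\chi\,dy=0,\qquad\int_0^\infty y\chi\,dy=-\frac\alpha{4\omega^2}.
\]
Hence $\|\psi_\chi\|_\infty\lesssim\omega^{-2}$ and $\int\psi_\chi\,dF_*=0$. On $B$, the function $f$ is an affine function minus $3sy_+$, so $\int f\psi_\chi\,dF_*=\nu/\omega^2$. Define the probability measure
\[
dF''=dF'-\chi\,dx=dF_{g_0}-\psi_\chi\,dF_* .
\]
Since $dF''/dF_{g_0}=1+O(n^{-1/2})$ uniformly, the likelihood ratio of the whole sample has bounded second moment. Under $F_{g_0}$, faithfulness and \eqref{eq:decision} show that $\mathcal E\triangle\{Z_n<0\}$ has vanishing probability. The same is then true under $F''$. Under $F''$, however, $Z_n$ is asymptotically normal with mean $-\nu/\Lambda$ and variance at most one. Hence
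\begin{equation}\label{eq:lower}
\Pr_{F''}(\mathcal E)\ge\mathcal N(\nu/\Lambda)-o(1).
\end{equation}

\emph{The graph does not detect the oscillation.} Apart from the procedure's own randomness, $\mathcal E$ is determined by $A$ and by labels recording which ball, or the bridge, contains each position. We show that the laws of these data under $F'$ and $F''$ are at total variation distance $o(1)$. This contradicts \eqref{eq:upper} and \eqref{eq:lower}.

Change the law of one position at a time, and condition on the other positions. The difference $F'-F''$ is carried by the bridge, where the label is constant. Fix the last $d-1$ coordinates of the position being changed. Let $p(y)$ be the probability vector, indexed by $\{0,1\}^{n-1}$, of its row of $A$. It suffices to prove, uniformly in everything fixed, that
\begin{equation}\label{eq:tv}
\Bigl\|\int_{-b}^b\chi(y)p(y)\,dy\Bigr\|_1=O(n^{-2}).
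\end{equation}

The entries of $p$ are polynomials in $y$. For real $|y|\le b$, each edge probability $p_j$ lies in $[\rho/10,1/2]$ and is affine in $y$, with slope at most $\rho$. Thus
\[
\|p(y+it)\|_1\le\prod_j\Bigl(1+\frac{\rho^2t^2}{2p_j}+\frac{\rho^2t^2}{2(1-p_j)}\Bigr)\le e^{6\Delta t^2}.
\]
By the choice of $\Lambda$, this is at most $\sqrt n$ for $0\le t\le t_0:=3\log n/\omega$. On $[-b,b]$, the function $\chi$ is the real part of $e^{i\omega y}q(y)$, where
\[
q=\frac\alpha4\bigl(\phi-2i\phi'/\omega-\phi''/\omega^2\bigr).
\]
This polynomial has bounded coefficients and vanishes to order at least $10$ at $\pm b$. Move the integral of $e^{i\omega y}q(y)p(y)$ to the other three sides of the rectangle $[-b,b]+i[0,t_0]$. The top side contributes $O(n^{-3}\sqrt n)$. Each vertical side contributes $O(t_0^{11}\sqrt n)=n^{-9/4+o(1)}$. This proves \eqref{eq:tv} and the theorem.
\end{proof}

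\section{Discussion}

Optimality of a $K$-means partition limits the number of points near its boundaries. As a result, clustering the embedding loses only the square of the embedding error, whatever the arrangement of the latent positions. This rate is optimal for regret, yet the method is not optimal for reproducing the oracle partition. The two statements are compatible. Misassigning vertices near a boundary costs regret of order $1/\Delta$ while affecting only a vanishing fraction of labels. Faithfulness depends on choosing the right centers, and these can be compared more accurately.

The thresholds concern the worst latent distribution. For a fixed admissible $F$ with a unique minimizer, Theorem~\ref{t:regret} and Lemma~\ref{lem:stable}(a) show that $\hat\tau$ is faithful whenever $\Delta\ge\log n$. The obstruction is not confined to exact ties, however. The lower bounds persist under any change of the latent distribution that is $o(1/n)$ in total variation.

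Our results have several limitations. They give convergence in probability, whereas \cite{LSTAP} obtains almost sure convergence under uniqueness. They concern exact minimizers of the $K$-means objective, with $d$ and $K$ fixed. The procedure of Section~\ref{sec:any} uses $\rho$ and a large grid, and we do not propose it for practical use. It would be interesting to know whether a simple correction of the embedding reaches the threshold $\sqrt n/\log n$. It also remains to determine which distributions that violate (A1) behave like the square of Example~\ref{ex:square}.

\begin{thebibliography}{99}
\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48, 2020.
\bibitem{AHK} A. Anandkumar, D. Hsu and S. M. Kakade. A method of moments for mixture models and hidden Markov models. \emph{COLT}, 2012.
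\bibitem{Athreya} A. Athreya, C. E. Priebe, M. Tang, V. Lyzinski, D. J. Marchette and D. L. Sussman. A limit theorem for scaled eigenvectors of random dot product graphs. \emph{Sankhy\=a A} 78, 2016.
\bibitem{BPS} S. Ben-David, D. P\'al and H. U. Simon. Stability of $k$-means clustering. \emph{COLT}, 2007.
\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
\bibitem{CTP} J. Cape, M. Tang and C. E. Priebe. The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. \emph{Ann. Statist.} 47, 2019.
\bibitem{CH} R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.} 83, 1988.
\bibitem{ES} A. L. Efros and B. I. Shklovskii. Coulomb gap and low temperature conductivity of disordered systems. \emph{J. Phys. C} 8, 1975.
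\bibitem{Erdos} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 1945.
\bibitem{GL} S. Graf and H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem{LGP} T. Le Gouic and Q. Paris. A notion of stability for $k$-means clustering. arXiv:1801.09419.
\bibitem{LR} J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43, 2015.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{Levrard} C. Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. \emph{Ann. Statist.} 43, 2015.
\bibitem{Loustau} S. Loustau. Anisotropic oracle inequalities in noisy quantization. arXiv:1305.0630.
\bibitem{LSTAP} V. Lyzinski, D. L. Sussman, M. Tang, A. Athreya and C. E. Priebe. Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. \emph{Electron. J. Stat.} 8, 2014. arXiv:1310.0532.
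\bibitem{Patel} D. Patel, H. Shen, S. Bhamidi, Y. Liu and V. Pipiras. Consistency of Lloyd's algorithm under perturbations. arXiv:2309.00578.
\bibitem{Pollard} D. Pollard. Strong consistency of $k$-means clustering. \emph{Ann. Statist.} 9, 1981.
\bibitem{RC} A. Rakhlin and A. Caponnetto. Stability of $K$-means clustering. \emph{NIPS}, 2006.
\bibitem{STFP} D. L. Sussman, M. Tang, D. E. Fishkind and C. E. Priebe. A consistent adjacency spectral embedding for stochastic blockmodel graphs. \emph{J. Amer. Statist. Assoc.} 107, 2012.
\bibitem{TP} M. Tang and C. E. Priebe. Limit theorems for eigenvectors of the normalized Laplacian for random graphs. \emph{Ann. Statist.} 46, 2018.
\bibitem{TV} M. Telgarsky and A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. \emph{AISTATS}, 2010.
\bibitem{Vaaler} J. D. Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 1985.
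\bibitem{vdVW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{YS} S. J. Young and E. R. Scheinerman. Random dot product graph models for social networks. \emph{WAW}, 2007.
\bibitem{Zhang} A. Y. Zhang. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289.
\end{thebibliography}
\end{document}
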